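# Limits of Load-Side Stabilization of Primary Frequency Control in Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stability conditions for primary frequency control tell how much generator gain is safe in a whole class of networks. We ask how much gain the most favorable network can stabilize. The model is lossless, includes governor and turbine lags, and is linearized at an equilibrium with line angles below 90 degrees. For a generator whose gain makes it unstable in isolation, we find exactly how strongly it must be coupled to its terminal bus, in two settings. When all generators have the same per-unit dynamics, no topology and no choice of load-side gains does better than one generator feeding one load. When the other buses are arbitrary but passive, and the mechanical time constant of the generator is at least its shorter lag, the threshold is determined by a scalar transcendental equation. It is approached by radial networks of controlled loads and uncontrolled machines. In both settings the largest stabilizable gain grows as the $3/2$ power of the coupling, with explicit constants.

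## I. INTRODUCTION

Primary frequency control is shared between generators, which respond through a governor and a turbine, and loads, which can respond almost at once. Zhao and Low [1], extending [2], design both sides from one optimization problem. In their design the feedback gain $L_j$ of an unsaturated unit is the reciprocal of the curvature of its cost. A generator with a nearly linear cost therefore receives a high gain, and its lags may turn that gain into negative damping. One may hope that fast loads make up the deficit.

Existing conditions do not tell whether they can. The condition in [1] is $L_j<D_j$, where $D_j$ is the damping of the generator itself. Passivity relaxes this to at least $L_j<8D_j$ when the control can be linearized [3]. Secant conditions cover nonlinear generation dynamics, and Popov-like and scale-free conditions use the local coupling strength [4], [5]. These results certify whole classes of networks, and load-side control at other buses does not enter them. A generator that fails them may still be stable in a suitable network. Load-side control has also been analyzed as an increase in the damping of the swing equation [6]. In the model of [1], however, a load reaches a rotor only through the internal reactance of the machine.

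In this paper we show that this reactance limits what loads can do, and we compute the limit. Consider a generator with inertia $M$, damping $D$, lags $\tau_g,\tau_b$ and internal synchronizing coefficient $B$, which is unstable in isolation. We give a necessary and sufficient condition on $B$ for the existence of a linearly stable network in two classes:

1. All generators have the same per-unit dynamics and no stronger per-unit coupling. The load network and its static controls are arbitrary (Theorem 1).
2. All other buses are passive, and $D\min(\tau_g,\tau_b)\le M$ (Theorem 2).

As $B\to\infty$, the supremum of the stabilizable gains is asymptotic to $C\tau_g\tau_bB^{3/2}M^{-1/2}$. The constant is $C=2/(3\sqrt3)$ in the first class and $C=20\sqrt{15}/27$ in the second (Theorem 3). In this regime a heavier rotor tolerates less gain.

The closest earlier question comes from circuit theory, where Smilen and Youla [7] and Frisch [8] studied when a tunnel diode admits a stabilizing passive termination. We borrow from circuit theory the use of integral identities for a reflection coefficient, which goes back to Bode and Fano [9]. Here the lags force that coefficient to have zeros in the right half-plane, and the main work is to control their contribution. A related quantity is the robust instability radius, computed in [10] for systems whose optimal perturbation has order at most one. Our extremal network has infinite order.

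Section II gives the model. Sections III and IV treat the two classes. Section V evaluates the thresholds in an example, and Section VI concludes.

## II. POWER NETWORK MODEL

A function $Z$ is *positive real* if it is analytic with $\operatorname{Re}Z\ge0$ in the open right half-plane and is real on the positive axis. Such a function has the Herglotz representation
$$Z(s)=as+\int_{[0,\infty)}\frac{s}{s^2+\nu^2}\,dk(\nu),\tag{1}$$
where $a=\lim_{s\to+\infty}Z(s)/s\ge0$ and $k$ is a nonnegative measure. If $a=0$, the mass of $k$ is $\lim_{s\to+\infty}sZ(s)$. The measure vanishes wherever $Z$ continues analytically across the imaginary axis with zero real part. If a nonconstant $Z$ is analytic and zero at a point of that axis, then $Z'>0$ there.

We use the structure preserving model [11] in the form of [1]. The network is connected and lossless, with constant voltage magnitudes. Its buses are generator internal buses $\mathcal G$ and load buses $\mathcal L$. Each generator has a single line, which ends at a load bus called its terminal. The dynamics are
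$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j-\sum_kY_{jk}\sin(\theta_j-\theta_k),$$
$$\tau_{g,j}\dot a_j=-a_j+p_j^c,\qquad \tau_{b,j}\dot p_j=-p_j+a_j\qquad(j\in\mathcal G).$$
Here $D_j>0$ at every bus, $M_j>0$ on $\mathcal G$, and $M_j=0$ on $\mathcal L$. The controls, $p_j^c$ on $\mathcal G$ and $p_j$ on $\mathcal L$, equal $(c_j')^{-1}(-\omega_j)$ clipped to the capacity limits, where $c_j$ is a strictly convex cost. The following is assumed throughout.

**Condition 1.** The equilibrium satisfies $|\theta_j^*-\theta_k^*|<\pi/2$ on every line, and the controls are continuously differentiable near the equilibrium frequency.

Let $-L_j\le0$ be the slope of the control at bus $j$. Let $\Lambda$ be the Laplacian with line weights $Y_{jk}\cos(\theta_j^*-\theta_k^*)>0$, and let $B_j$ be the weight of the line of generator $j$. Any desired gains and weights can be obtained by choosing quadratic costs, setpoints and reactances. Define
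$$y_j(s)=M_js+D_j+\frac{L_j}{(1+\tau_{g,j}s)(1+\tau_{b,j}s)}\quad(j\in\mathcal G),\qquad y_j(s)=D_j+L_j\quad(j\in\mathcal L).$$

**Definition 1.** The network is *stable* if its linearization, with angles taken modulo a common rotation, has all eigenvalues in $\operatorname{Re}s<0$. Bus $j$ is *passive* if $\operatorname{Re}y_j(s)>0$ for $\operatorname{Re}s\ge0$.

Zero is never an eigenvalue, because the network is connected and $\sum_jy_j(0)>0$. The eigenvalues in $\operatorname{Re}s\ge0$ are the nonzero solutions there of
$$\det\big(s\operatorname{diag}(y_j(s))+\Lambda\big)=0.\tag{2}$$
Every load bus is passive. So is every generator with $L_j<8D_j$, by the bound [3]
$$\operatorname{Re}\frac1{(s+a)(s+b)}\ge-\frac1{8ab}\qquad(a,b>0,\ \operatorname{Re}s\ge0).\tag{3}$$

We single out generator 1, with terminal bus 2. Let $r_1\le r_2$ be the reciprocals of its two lags, and put
$$q(s)=(s+r_1)(s+r_2)=s^2+\rho s+\kappa,\qquad \delta=\frac{D_1}{M_1},\quad \ell=\frac{\kappa L_1}{M_1},\quad \beta=\frac{B_1}{M_1},$$
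$$y(s)=\frac{y_1(s)}{M_1}=s+\delta+\frac{\ell}{q(s)}.$$
By Routh's test, the zeros of $y$ are stable if $\ell<\ell_0:=\rho\,q(\delta)$, and the generator then needs no help. From now on we assume the opposite.

**Condition 2.** $\ell>\ell_0$.

Then $y$ has two zeros in $\operatorname{Re}s>0$ and none on the imaginary axis. Its even part is
$$y_e(s)=\frac{y(s)+y(-s)}2=\frac{\delta N(s)}{q(s)q(-s)},$$
where $N$ is a monic even quartic. With $X=\nu^2-\kappa$,
$$\delta N(\mathrm i\nu)=\delta(X^2+\rho^2X+\rho^2\kappa)-\ell X.$$
This equals $X(\ell_0-\ell)<0$ at $X=\rho\delta$ and at $X=\rho\kappa/\delta$. Hence it has roots $X_k=\nu_k^2-\kappa$, $k=1,2$, with
$$N(s)=(s^2+\nu_1^2)(s^2+\nu_2^2),\qquad X_1>0,\qquad \rho\delta,\ \rho\kappa/\delta\in(X_1,X_2).\tag{4}$$
We call $[\nu_1,\nu_2]$ the *active band*. It is the set of $\nu\geq0$ where $\operatorname{Re}y(\mathrm i\nu)\le0$. Write $\Omega=\nu_2^2-\nu_1^2$.

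## III. STABILIZATION BY LOAD-SIDE CONTROL ALONE

Suppose first that all generators are scaled copies of generator 1, so that only the loads can help. Define
$$\beta_{\rm L}=\min\left\{\frac{\nu\,|y(\mathrm i\nu)|^2}{\operatorname{Im}y(\mathrm i\nu)}:\ \nu\in[\nu_1,\nu_2],\ \operatorname{Im}y(\mathrm i\nu)>0\right\}.\tag{5}$$
The set is nonempty, since $\operatorname{Im}y(\mathrm i\nu_2)=\nu_2(1-\rho\delta/X_2)>0$. The minimum is attained, since $y(\mathrm i\nu)\ne0$.

**Theorem 1.** *Under Conditions 1 and 2, consider all networks in which every generator has $y_j=M_jy$ and $B_j\le\beta M_j$. The number of buses, the topology and the load-side gains are arbitrary. Some such network is stable if and only if $\beta>\beta_{\rm L}$. In that case one generator and one load suffice.*

*Proof.* Suppose a network is stable, and replace $\Lambda$ by $t\Lambda$. For small $t>0$ there are eigenvalues near the unstable zeros of $y$. Hence for some $t\in(0,1)$ there is an eigenvalue $\mathrm i\nu$ with $\nu>0$.

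Let $u$ be a corresponding null vector in (2), and let $K=\operatorname{diag}(D_j+L_j)_{j\in\mathcal L}$. The block $\mathrm i\nu K+t\Lambda_{\mathcal{LL}}$ is invertible, so we may normalize $\sum_{\mathcal G}M_j|u_j|^2=1$. Eliminate the loads, and diagonalize the positive definite matrices $K$ and $t\Lambda_{\mathcal{LL}}$ simultaneously. This gives
$$\mathrm i\nu\,y(\mathrm i\nu)+w-\sum_{n\ge1}\frac{w_n\lambda_n}{\mathrm i\nu+\lambda_n}=0,\qquad w=t\sum_{\mathcal G}B_j|u_j|^2\in(0,\beta),$$
with $\lambda_n>0$ and $w_n\ge0$. Schur complements of $\Lambda$ are positive semidefinite, so $w_0:=w-\sum_{n\ge1}w_n\ge0$. With $\lambda_0=0$ we obtain
$$-y(\mathrm i\nu)=\sum_{n\ge0}\frac{w_n}{\mathrm i\nu+\lambda_n}.$$
Thus $\nu$ lies in the active band, and $\operatorname{Im}y(\mathrm i\nu)=\nu\sum w_n|\mathrm i\nu+\lambda_n|^{-2}>0$. The Cauchy–Schwarz inequality gives $|y|^2\le w\operatorname{Im}y/\nu$. Therefore $\beta_{\rm L}\le w<\beta$.

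Conversely, with $\lambda=B_1/(D_2+L_2)$, the two-bus network has characteristic polynomial
$$(s+\lambda)\big((s+\delta)q(s)+\ell\big)+\beta q(s)=s^4+A_1s^3+A_2s^2+A_3s+A_4.$$
The coefficients are positive, so it is stable exactly when $\Delta=A_1A_2A_3-A_3^2-A_1^2A_4>0$.

Take $\nu$ minimizing (5), and set $\lambda=-\nu\operatorname{Re}y(\mathrm i\nu)/\operatorname{Im}y(\mathrm i\nu)\ge0$. For $\beta=\beta_{\rm L}$ the polynomial vanishes at $\pm\mathrm i\nu$, so $\Delta=0$. As a function of $\beta$, $\Delta$ is quadratic with leading coefficient $\rho(\delta+\lambda)>0$. Its value at $\beta=0$ is $(\ell_0-\ell)\big((\lambda+\delta)q(\lambda)+\ell\big)<0$. Hence $\Delta>0$ for every $\beta>\beta_{\rm L}$. If $\lambda=0$, replace it by a small positive number. ∎

## IV. STABILIZATION BY A PASSIVE NETWORK

We now let the other buses be arbitrary but passive. They may include uncontrolled machines, which form resonators with the lines. We reduce the network to one function, bound what that function can achieve, and then build networks that approach the bound.

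### A. Reduction and Threshold

**Lemma 1.** *Let $\gamma\ge0$, and suppose $\operatorname{Re}y_j>0$ on $\operatorname{Re}s\ge\gamma$ for all $j\ne1$. There is a real rational $W=\beta/s+O(s^{-2})$, analytic with positive real part on that half-plane, such that the eigenvalues there are the zeros of $y+W$.*

*Proof.* Delete the first row and column of the matrix in (2). The result is invertible on the half-plane. Indeed, at $s=0$ it is positive definite, and for $s\neq0$ its quadratic form divided by $s$ has positive real part. So there are unique $u(s)$ with $u_1=1$ and $W(s)$ such that
$$\big(s\operatorname{diag}(0,y_2,y_3,\dots)+\Lambda\big)u=(M_1sW,0,\dots,0)^T,$$
and (2) reduces to $y+W=0$.

Adding the rows gives $M_1W=\sum_{j\ne1}y_ju_j$, so $W$ is analytic, and $W(0)>0$ when $\gamma=0$. For $s\ne0$,
$$M_1W=\sum_{j\ne1}y_j|u_j|^2+\bar u^T\Lambda u/s$$
has positive real part. The first row reads $sW=\beta(1-u_2)$, and $u_2\to0$ as $s\to\infty$. ∎

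For any $W=\beta/s+O(s^{-2})$ put
$$f=y+W,\qquad g(s)=W(s)-y(-s)=f(s)-2y_e(s).$$
Up to sign, $g/f$ is the reflection coefficient at the rotor. Since $y_e=\delta+\ell/s^2+O(s^{-4})$,
$$-\frac12\log\frac gf=\operatorname{artanh}\frac{y_e}{f-y_e}=\frac\delta s+\frac{\ell+\delta^3/3-\delta\beta}{s^3}+O(s^{-4}).\tag{6}$$

To define the threshold, take parameters $\alpha,\mu$, put $\sigma=\rho+\delta+\alpha$, and let
$$\varphi(\nu)=\arctan\frac\sigma\nu-\arctan\frac{r_1}\nu-\arctan\frac{r_2}\nu+\frac{\alpha\nu}{\mu^2-\nu^2}.$$

**Lemma 2.** *There is exactly one pair $\alpha>0$, $\mu\in(\nu_1,\nu_2)$ with $\varphi(\nu_1)=\varphi(\nu_2)=0$. It depends continuously on $(\delta,r_1,r_2,\ell)$.*

*Proof.* We have $\arctan(r_1/\nu_k)+\arctan(r_2/\nu_k)=\arctan(\sigma_k/\nu_k)$, where $\sigma_k=\rho+\rho\kappa/X_k$. By (4), $\sigma_2<\rho+\delta<\sigma_1$. Put
$$e_1=\arctan\frac{\sigma_1}{\nu_1}-\arctan\frac\sigma{\nu_1},\qquad e_2=\arctan\frac\sigma{\nu_2}-\arctan\frac{\sigma_2}{\nu_2}.$$
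The requirements are equivalent to $0<\alpha<\sigma_1-\rho-\delta$ together with
$$\frac{\alpha\nu_1}{e_1}+\frac{\alpha\nu_2}{e_2}=\Omega,\qquad \mu^2=\nu_1^2+\frac{\alpha\nu_1}{e_1}.\tag{7}$$
On this range of $\alpha$, $e_1$ decreases to zero, while $e_2$ is concave and is positive at $\alpha=0$. So the left side of the first equation increases strictly from $0$ to $\infty$. This gives existence, uniqueness and continuity. ∎

With this pair, define
$$\beta_{\rm P}=\frac1\delta\left(\ell+\frac{r_1^3+r_2^3+\delta^3-\sigma^3}{3}-\alpha\mu^2\right).\tag{8}$$

### B. Necessity

The lower bound uses the following condition.

**Condition 3.** $\delta\le r_2$, that is, $M_1/D_1\ge\min(\tau_{g,1},\tau_{b,1})$.

In this subsection we assume Condition 3, let $W$ have the properties in Lemma 1 with $\gamma=0$, and suppose that $f$ has no zeros in $\operatorname{Re}s\ge0$. Let $\Gamma$ be the segment $[\mathrm i\nu_1,\mathrm i\nu_2]$ followed by the hyperbolic arc $x+\mathrm i\sqrt{\nu_2^2+x^2}$, $x>0$.

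**Lemma 3.** *$\operatorname{Re}g>0$ on $\Gamma$, and also at every $s=x+\mathrm i\nu$ with $0<x\le\rho$ and $\nu_1^2\le\nu^2\le\nu_2^2+x^2$.*

*Proof.* It suffices to show $\operatorname{Re}y(-s)\le0$, which is known on the segment. With $X'=\nu^2-\kappa+\rho x-x^2$,
$$\operatorname{Re}y(-s)=\delta-x-\frac{\ell}{X'+\nu^2(\rho-2x)^2/X'}.$$
On the arc $X'=X_2+\rho x>0$, so the claim holds there for $x>\rho$.

For $0<x\le\rho$, let $\nu_0=\min(|\nu|,\nu_2)$, $X_0=\nu_0^2-\kappa$ and $A=X_0+\rho^2\nu_0^2/X_0$. Since $\nu_0$ is in the active band, $\rho^2<A\le\ell/\delta$. Also
$$\nu^2-\kappa\le X'\le X_0+\rho x,\qquad \frac{\nu^2}{\nu^2-\kappa}\le\frac{\nu_0^2}{X_0},\qquad|\rho-2x|\le\rho.$$
So the denominator above is at most $A+\rho x$, and
$$\operatorname{Re}y(-s)\le\delta-x-\frac{\delta A}{A+\rho x}=x\Big(\frac{\delta\rho}{A+\rho x}-1\Big)<0.\qquad∎$$

The curve $\Gamma$ and its conjugate divide the closed right half-plane into a *central* region and two *outer* regions. Each is simply connected and meets the imaginary axis in an interval.

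A *test function* is $\psi=P/N$, where $P$ is a real even polynomial of degree at most six. Write $\psi=\psi_2s^2+\psi_0+O(s^{-2})$, and define
$$\Phi_\psi(\zeta)=\operatorname{Re}\int^\zeta\psi(s)\,ds.$$
The path starts on the imaginary axis and stays in the region containing $\zeta$. The starting point is immaterial, because $\psi$ is real on the axis.

Let $\mathcal Z$ be the zeros of $g$ in $\operatorname{Re}s>0$, with multiplicity, and let $v(\nu)=\pi^{-1}\log|g(\mathrm i\nu)/f(\mathrm i\nu)|$. On the axis $|g|^2-|f|^2=-4y_e\operatorname{Re}W$. Hence
$$N(\mathrm i\nu)v(\nu)<0\ \ (\nu\geq 0,\ \nu\ne\nu_1,\nu_2),\qquad v(\nu_k)=0,\qquad v(\nu)=O(\nu^{-4}).\tag{9}$$

**Lemma 4.** *For every test function,*
$$\sum_{\zeta\in\mathcal Z}\Phi_\psi(\zeta)-\int_0^\infty\psi(\mathrm i\nu)v(\nu)\,d\nu=\Phi_\psi(r_1)+\Phi_\psi(r_2)+\psi_0\delta+\psi_2\Big(\ell+\frac{\delta^3}3-\delta\beta\Big).\tag{10}$$

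*Proof.* The rational function $q(-s)g/(q(s)f)$ is bounded in the right half-plane and tends to 1 at infinity. It is therefore the product of its Blaschke factor and the outer function with its boundary modulus [12]. That is,
$$\frac gf=\prod_{\zeta\in\mathcal Z}\frac{s-\zeta}{s+\zeta}\ \prod_{k=1}^2\frac{s+r_k}{s-r_k}\ \exp\int_0^\infty\frac{2s\,v(\nu)}{s^2+\nu^2}\,d\nu.\tag{11}$$
Expanding as $s\to+\infty$ and comparing with (6) proves (10) for $\psi=1$ and $\psi=s^2$. By linearity it remains to treat $\psi=1/(s^2+\nu_k^2)$.

Take the branch of $\log f$ on the closed half-plane that is real on the positive axis. We have $f\sim s$ at infinity, and $\operatorname{Re}f>0$ on $\mathrm i[0,\nu_1]$ and on $\mathrm i[\nu_2,\infty)$. So this branch is the principal one near infinity and at both points $\mathrm i\nu_k$. By Lemma 3 the principal branch of $\log g$ is continuous on $\Gamma$. Thus $h=\log g-\log f$ is continuous on $\Gamma$ and tends to zero at infinity. It also vanishes at $\mathrm i\nu_k$, where $g=f$.

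For $s\in\Gamma$, formula (11) now gives
$$\frac{h(s)}{2s}=-\sum_{\zeta\in\mathcal Z}\int^\zeta\frac{dt}{s^2-t^2}+\sum_{k=1}^2\int_0^{r_k}\frac{dt}{s^2-t^2}+\int_0^\infty\frac{v(\nu)\,d\nu}{s^2+\nu^2}.$$
The paths are those defining $\Phi_\psi$, chosen conjugate for conjugate zeros and real for real zeros. After multiplication by $2s$, both sides are continuous logarithms of $g/f$ on $\Gamma$ that vanish at infinity, which justifies the equality.

The last integral extends continuously to the segment, because $v$ is smooth near the active band. At $\mathrm i\nu_k$ it converges absolutely, by (9). Setting $s=\mathrm i\nu_k$ completes the proof. ∎

**Lemma 5.** *Under the assumptions of this subsection, $\beta>\beta_{\rm P}$.*

*Proof.* The function $q(-s)g(s)$ equals $-\ell$ at $r_2$ and tends to $+\infty$ along the real axis. So $g$ has a largest real zero $\sigma_0>r_2$. Put
$$R(s)=\frac{s^2+\nu_2^2}{s^2+\nu_1^2}=1+\frac{\Omega}{s^2+\nu_1^2},\qquad \chi_n(s)=(\sigma_0^2-s^2)R(s)^n\quad(n=0,\pm1).$$
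We first show that $\Phi_{\chi_n}(\zeta)\ge0$ for every $\zeta\in\mathcal Z$.

*Outer zeros.* In an outer region, $z=-s^2$ has $\operatorname{Re}z>\nu_2^2$. The arguments of $z+\sigma_0^2$, $z-\nu_1^2$ and $z-\nu_2^2$ then have the same sign. Their absolute values are nondecreasing in that order and less than $\pi/2$. It follows that $R$ and all three $\chi_n$ have positive real part. Integrating horizontally from the axis gives $\Phi_R(\zeta)\ge0$ and $\Phi_{\chi_n}(\zeta)\ge0$.

*Location of central zeros.* Let $\zeta=x+\mathrm i\nu$ be central. Then $\operatorname{Re}\int_0^\zeta\nu_1\,ds/(s^2+\nu_1^2)$ equals $\pi/2$ minus half the angle that $[-\mathrm i\nu_1,\mathrm i\nu_1]$ subtends at $\zeta$. For fixed $x$ this angle is largest at $\nu=0$. Therefore
$$\operatorname{Re}\int_0^\zeta\frac{ds}{s^2+\nu_1^2}\ge\int_0^x\frac{ds}{s^2+\nu_1^2},\tag{12}$$
and so $\Phi_R(\zeta)\ge\Phi_R(x)\ge x$.

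Apply (10) to $R$. By (9), every term on the left is nonnegative. For a nonreal central zero $\zeta$, keep only $\zeta$, $\bar\zeta$ and $\sigma_0$. Condition 3 gives
$$2\Phi_R(x)+\Phi_R(\sigma_0)\le\Phi_R(r_1)+\Phi_R(r_2)+\delta\le3\Phi_R(r_2).$$
Hence $x<r_2$, and Lemma 3 then forces $|\nu|<\nu_1$. Thus every central zero, real or not, lies in the rectangle $0<x\le\sigma_0$, $|\nu|<\nu_1$.

*Contribution of central zeros.* In the upper half of this rectangle, $\sigma_0^2-s^2$ lies in the closed fourth quadrant and $1/R$ in the closed first quadrant. Horizontal integration and conjugate symmetry give $\Phi_{\chi_0}(\zeta)\ge0$ and $\Phi_{\chi_{-1}}(\zeta)\ge0$. Moreover
$$\chi_1=\chi_0+\Omega\Big(\frac{\sigma_0^2+\nu_1^2}{s^2+\nu_1^2}-1\Big),$$
so (12) gives
$$\Phi_{\chi_1}(\zeta)\ge\Omega\int_0^x\frac{\sigma_0^2-s^2}{s^2+\nu_1^2}\,ds\ge0.$$

*Comparison.* Write $\mu^2=(1-t)\nu_1^2+t\nu_2^2$ with $0<t<1$, and take
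$$\psi=\frac{(\sigma_0^2-s^2)(s^2+\mu^2)^2}{N(s)}=t^2\chi_1+2t(1-t)\chi_0+(1-t)^2\chi_{-1}.$$
By the preceding steps and (9), the left side of (10) is strictly greater than $\Phi_\psi(\sigma_0)$. On the other hand, every test function satisfies
$$\Phi_\psi(\sigma)-\alpha\psi(\mathrm i\mu)=\Phi_\psi(r_1)+\Phi_\psi(r_2)+\psi_0\delta+\psi_2\Big(\ell+\frac{\delta^3}3-\delta\beta_{\rm P}\Big).$$
Indeed, for $1$, $s^2$ and $1/(s^2+\nu_k^2)$ this is, respectively, the definition of $\sigma$, formula (8), and $\varphi(\nu_k)=0$. Our $\psi$ has $\psi_2=-1$ and $\psi(\mathrm i\mu)=0$. Subtracting,
$$\delta(\beta-\beta_{\rm P})>\int_\sigma^{\sigma_0}\psi(s)\,ds\ge0,$$
since $\psi(s)$ has the sign of $\sigma_0-s$ for $s>0$. ∎

### C. Sufficiency

The comparison suggests that an extremal reflection coefficient has one real zero $\sigma$, with $v$ concentrated at the frequency $\mu$. We now construct it. Condition 3 is not needed here.

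**Lemma 6.** *There is a function $W_{\rm P}$ of the form (1), with $a=0$ and a measure of mass $\beta_{\rm P}>0$ on the active band, such that $y+W_{\rm P}$ has no zeros in $\operatorname{Re}s>0$.*

*Proof.* Put
$$m(s)=\frac{s-\sigma}{s+\sigma},\qquad J(s)=\frac{q(-s)}{q(s)}\exp\Big(\frac{-2\alpha s}{s^2+\mu^2}\Big),$$
$$H=\frac{1+J}{1-J}-\frac s\sigma=\frac{2(J-m)}{(1-J)(1-m)}.$$
Since $|J|<1$ in $\operatorname{Re}s>0$, the function $(1+J)/(1-J)$ is positive real. It is asymptotic to $s/(\rho+\alpha)$, and $\rho+\alpha<\sigma$. By (1), $H$ is positive real with a positive linear term. In particular $J\ne m$ in $\operatorname{Re}s>0$. This step is a form of Julia's lemma.

The function $H$ is odd, is meromorphic away from $\pm\mathrm i\mu$, and has a pole at $0$. At $s=\mathrm i\nu$ with $\nu>0$ we have $m/J=\exp(2\mathrm i\varphi(\nu))$. So $H(\mathrm i\nu)=0$ exactly when $\varphi(\nu)\in\pi\mathbb Z$, and at such a point
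$$(1+\nu^2/\sigma^2)\,\varphi'(\nu)=H'(\mathrm i\nu)>0.$$
Thus $\varphi$ crosses multiples of $\pi$ only upward. From $\varphi(0+)=-\pi/2$ and $\varphi(\nu_1)=0$ we get $-\pi<\varphi<0$ on $(0,\nu_1)$. From $\varphi(\nu_2)=0$ and the formula for $\varphi$ we get $0<\varphi<\pi/2$ on $(\nu_2,\infty)$. Consequently
$$\frac1{H(s)}=\int\frac{s}{s^2+\nu^2}\,dk(\nu)$$
for a finite nonnegative measure $k$ on the active band.

Define
$$f=\frac{2y_eJ}{J-m}=y_e\Big(1+\frac s\sigma\Big)+\frac UH,\qquad U(s)=y_e(s)\Big(\frac{s^2}{\sigma^2}-1\Big).$$
The factor $q(-s)$ cancels in $y_eJ$, so $f$ is analytic and has no zeros in $\operatorname{Re}s>0$. At infinity, (8) gives
$$-\frac12\log\frac mJ=\frac\delta s+\frac{\ell+\delta^3/3-\delta\beta_{\rm P}}{s^3}+O(s^{-5}),\tag{13}$$
and in particular $f\sim s$. Since $U(\mathrm i\nu)\ge0$ on the active band,
$$W_{\rm P}(s)=\int\frac{s\,U(\mathrm i\nu)}{s^2+\nu^2}\,dk(\nu)$$
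has the form (1). The difference
$$f-y-W_{\rm P}=(y_e-y)+\frac{s\,y_e}\sigma+\int s\,\frac{U(s)-U(\mathrm i\nu)}{s^2+\nu^2}\,dk(\nu)$$
is an odd polynomial divided by $q(s)q(-s)$. It has no poles in $\operatorname{Re}s>0$, hence by oddness no finite poles at all. It is $o(s)$, so it vanishes.

Thus $f=y+W_{\rm P}$ and $g/f=m/J$. Comparing (6) with (13) shows that the mass is $\beta_{\rm P}$. The mass is positive because $y$ has unstable zeros and $f$ does not. ∎

**Lemma 7.** *If $\beta>\beta_{\rm P}$, generator 1 is part of a stable radial network in which all other generators are uncontrolled.*

*Proof.* We first obtain a margin. Apply Lemma 6 to $y(s-\varepsilon)$, which has the same form as $y$ with $\delta,r_1,r_2$ decreased by $\varepsilon$. For small $\varepsilon>0$ its threshold $\beta_0$ is less than $\beta$, by Lemma 2. Shifting back gives $W_0\sim\beta_0/s$ such that, in $\operatorname{Re}s>-\varepsilon$, $W_0$ is analytic with positive real part and $y+W_0$ has no zeros.

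By (1), $\operatorname{Re}\big(1/W_0-(s+\varepsilon)/\beta_0\big)\ge0$ in that half-plane. Hence the required terminal admittance
$$T=\big(1/W_0-s/\beta\big)^{-1}$$
is analytic with positive real part in $\operatorname{Re}s\ge0$, and is $O(1/s)$. Let $k_T$ be its finite measure in (1).

We approximate $T$ by a bank of oscillators, an idea familiar from [13]. As $\eta\downarrow0$,
$$\int\frac{(s+\eta)\,dk_T(\xi)}{s(s+\eta)+\xi^2}=\frac{s+\eta}{\sqrt{s(s+\eta)}}\,T\big(\sqrt{s(s+\eta)}\big)\longrightarrow T(s)$$
uniformly on $\mathrm i[\nu_1,\nu_2]$. For fixed $\eta$, the integral is a uniform limit there of finite sums
$$\sum_n\Big(\frac s{b_n}+\frac1{m_ns+m_n\eta}\Big)^{-1},\qquad b_n,\xi_n>0,\quad m_n=b_n/\xi_n^2.\tag{14}$$

For each $n$, join the terminal by a line of weight $M_1b_n$ to a new load bus with $D_j+L_j=M_1m_n\eta$. Attach to that bus an uncontrolled generator of inertia $M_1m_n$. Let the internal line weights of these generators tend to infinity, and let their dampings and $D_2+L_2$ tend to zero. The admittance at the terminal, divided by $M_1$, then tends to (14) uniformly on $\mathrm i[\nu_1,\nu_2]$. So there are radial networks whose $W$ is arbitrarily close to $W_0$ on this segment.

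For such a network, $y+(1-t)W_0+tW$ has no imaginary zeros for any $t\in[0,1]$. On the active band this follows from closeness, and off the band the real part is positive. These functions are asymptotic to $s$ uniformly in $t$. By the argument principle $y+W$, like $y+W_0$, has no zeros in $\operatorname{Re}s\ge0$. Lemma 1 gives stability. ∎

### D. The Exact Condition and Its Consequences

Let $\beta_{\rm P}(\gamma)$ be (8) with $\delta,r_1,r_2$ increased by $\gamma$, defined whenever Condition 2 still holds. This is the threshold of $y(s+\gamma)$. Condition 3 is unaffected by the shift.

**Theorem 2.** *Under Conditions 1–3, consider all networks that contain generator 1 and in which every other bus is passive. Some such network is stable if and only if $\beta>\beta_{\rm P}$. If $\beta<\beta_{\rm P}$, each of them has an eigenvalue with positive real part, so its equilibrium is also unstable for the nonlinear system.*

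*Proof.* The equivalence follows from Lemmas 1, 5 and 7. If $\beta<\beta_{\rm P}$, then $\beta<\beta_{\rm P}(\gamma)$ for some $\gamma>0$. Lemma 5, applied to $y(s+\gamma)$ and $W(s+\gamma)$, shows that $y+W$ has a zero in $\operatorname{Re}s\ge\gamma$. ∎

**Remark 1.** The proof of necessity is unchanged if each load gain $L_j$ is replaced by a stable, proper, rational positive real controller. Passive dynamic control of the loads therefore cannot lower the threshold.

The same shift gives an instability certificate when the other generators are not passive.

**Corollary 1.** *Under Conditions 1–3, let $\gamma>0$ satisfy $L_j/(M_j\tau_{g,j}\tau_{b,j})\le8\gamma^3$ for every generator $j\ne1$. If $\beta_{\rm P}(\gamma)$ is defined and $\beta\le\beta_{\rm P}(\gamma)$, the network has an eigenvalue with real part at least $\gamma$.*

*Proof.* By (3), $\operatorname{Re}y_j\ge D_j>0$ on $\operatorname{Re}s\ge\gamma$ for all $j\ne1$. Apply Lemma 1, and then Lemma 5 to the shifted functions. ∎

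Finally we compare the two thresholds at high gain.

**Theorem 3.** *Fix $\delta,r_1,r_2$. As $\ell\to\infty$,*
$$\beta_{\rm L}\sim3\Big(\frac\ell2\Big)^{2/3},\qquad \beta_{\rm P}\sim\frac35\Big(\frac{3\ell}4\Big)^{2/3}.$$
*Hence, in the settings of Theorems 1 and 2, the stabilizable gains $L_1$ are bounded for each $B_1$. As $B_1\to\infty$ their supremum is asymptotic to*
$$C\,\tau_{g,1}\tau_{b,1}\frac{B_1^{3/2}}{M_1^{1/2}},$$
*where $C=2/(3\sqrt3)\approx0.385$ and $C=20\sqrt{15}/27\approx2.869$, respectively.*

*Proof.* The ratio in (5) equals $\nu^2E+y_e(\mathrm i\nu)^2/E$, where $E=1-\ell\rho/|q(\mathrm i\nu)|^2\in(0,1)$. It is $O(\ell^{2/3})$ at $\nu=\ell^{1/3}$. At a minimizer, $E>0$ forces $\nu\to\infty$, so $y_e(\mathrm i\nu)=\delta-(1+o(1))\ell/\nu^2$. The second term then keeps $\nu/\ell^{1/3}$ bounded away from zero. So $E\to1$, and the first term keeps $\nu/\ell^{1/3}$ bounded. Therefore
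$$\beta_{\rm L}\sim\min_\nu\big(\nu^2+\ell^2/\nu^4\big)=3(\ell/2)^{2/3}.$$

For $\beta_{\rm P}$, note that $\nu_1^2\to\kappa$, $\delta\nu_2^2=\ell+O(1)$, $\sigma_2\to\rho$, and $\sigma_1$ is of order $\ell$. At a trial value $\sigma=a\ell^{1/3}$ we have
$$e_1\sim\nu_1/\sigma,\qquad \nu_2e_2=\alpha+\delta(1-a^3/3)+o(1).$$
The left side of the first equation in (7) therefore equals
$$\Omega+\frac\ell\sigma\Big(\frac43a^3-1+o(1)\Big).$$
By monotonicity, the solution has $\sigma^3\sim3\ell/4$, and then $\mu\sim\alpha\sim\sigma=o(\nu_2)$. Expanding $\nu_2\varphi(\nu_2)=0$ and using (8) gives
$$0=\delta-\frac{\ell+\delta^3/3-\delta\beta_{\rm P}}{\nu_2^2}+\frac{\sigma^5/5-\alpha\mu^4+o(\sigma^5)}{\nu_2^4}.$$
Multiplying by $\nu_2^2$ yields $\beta_{\rm P}\sim4\sigma^5/(5\ell)\sim3\sigma^2/5$. The claims about $L_1$ follow by inverting the two asymptotic formulas. ∎

## V. CASE STUDY

We evaluate the formulas for $M_1=10$, $D_1=1$, $\tau_{g,1}=\tau_{b,1}=1$ and $L_1=100$. These values are illustrative and do not describe a particular machine. The condition of [1] allows $L_1<1$, passivity allows $L_1<8$, and the isolated generator is stable for $L_1<24.2$. The active band is approximately $[1.02,\,9.85]$.

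With loads alone, the minimum in (5) occurs near $\nu^2=5$, and the threshold for $B_1$ is about $45.2$. For $B_1=50$, the two-bus network has
$$\Delta=-164.358+115.104\lambda+6.082\lambda^2-7.58\lambda^3.$$
It is stable only for $D_2+L_2$ between about $14.7$ and $32.4$. Too much load-side gain thus destroys stability. It holds the terminal frequency nearly constant, so the load absorbs little energy from the oscillation.

With passive machines allowed as well, (7) gives $\sigma\approx2.875$ and $\mu\approx1.873$. The threshold for $B_1$ falls to about $2.9$. Below it, no passive network of any size stabilizes this generator.

## VI. CONCLUSION AND FUTURE WORK

In the linearized lossless model, the internal reactance of a generator limits the gain that the rest of the network can stabilize. We have found the exact condition for networks of proportional generators with static load-side control. We have also found it, under Condition 3, for one generator in an arbitrary passive network. For strong coupling, tuned passive machines raise the largest stabilizable gain by the factor $10\sqrt5/3\approx7.45$.

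Several questions remain. We have not shown that the thresholds increase with the gain, or that Condition 3 can be dropped. For general networks with several non-passive generators, Corollary 1 gives only a necessary condition for stability. Lemma 7 does not bound the number of machines needed to come within a given distance of the threshold. Regions of attraction, line losses and voltage dynamics are also left for future study.

## REFERENCES

[1] C. Zhao and S. Low, "Decentralized primary frequency control in power networks," arXiv:1403.6046, 2014.

[2] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," arXiv:1305.0585, 2013.

[3] A. Kasis, E. Devane, and I. Lestas, "Primary frequency regulation with load-side participation: stability and optimality," arXiv:1602.02800, 2016.

[4] N. Monshizadeh and I. Lestas, "Secant and Popov-like conditions in power network stability," arXiv:1803.08783, 2018.

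[5] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[6] L. Guo, C. Zhao, and S. Low, "Graph Laplacian spectrum and primary frequency regulation," arXiv:1803.03905, 2018.

[7] L. I. Smilen and D. C. Youla, "Stability criteria for tunnel diodes," *Proc. IRE*, 1961.

[8] I. T. Frisch, "A stability criterion for tunnel diodes," *Proc. IEEE*, 1964.

[9] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, 1950.

[10] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv:2608.18553, 2026.

[11] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, 1981.

[12] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

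[13] A. O. Caldeira and A. J. Leggett, "Quantum tunnelling in a dissipative system," *Ann. Phys.*, 1983.
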